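# Learning from Causally Aligned Tasks Can Require Exponential Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A curriculum trains an agent on a sequence of source tasks, each starting from the policy left by the last. Li, Zhang and Bareinboim gave a graphical condition under which a source task shares its optimal decision rules with the target. They also identified *policy overwriting*, the loss of a correct rule, as a failure to avoid. We ask whether a good curriculum can always avoid it when every source task is aligned for every action. For agents that improve their policy greedily at the states they reach, it cannot. We construct tasks of constant width that can be taught, but only by overwriting correct actions exponentially often in the horizon, whatever the order of updates. For the synchronous learner, every successful curriculum is also exponentially long, and mixing the source tasks fails. Our bounds match an upper bound up to a constant factor in the base. Finally, deciding whether any sequence of aligned source tasks teaches the target is PSPACE-complete, and the hardness holds for all update orders at once.

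## 1 Introduction

A student who is given only sound exercises might expect never to have to unlearn anything. Curriculum learning rests on a similar expectation. Li et al. (2024) make "sound" precise with structural causal models. They identify the *editable* variables of a task, whose mechanisms a designer may change to obtain an aligned source task. They call a curriculum causally aligned if the set of correct decision rules only grows along it. Their example of overwriting uses two source tasks, each intended to be aligned for a different action.

Suppose instead that every source task is aligned for *all* actions. An agent that solves each task exactly then has nothing to unlearn. In practice an agent improves the policy it inherits, and does so where that policy takes it. For such an agent a mistake can be useful, because it may be the only route to a state where something must be learned (Example 1). This raises a question: **is overwriting ever necessary, and how much of it?** Its analogue in graph searching has a well-known answer: giving up cleared ground never helps (LaPaugh, 1993).

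Our contributions are as follows. (1) We build tasks on which every successful run overwrites exponentially often, although the target value never decreases. (2) We show that the shortest successful curriculum for the synchronous learner has worst-case length $(\Theta(W))^{H}$, up to a factor $O(W)$, for width $W$ and horizon $H$. (3) We show that deciding whether a successful curriculum exists is PSPACE-complete, although alignment itself is a d-separation test.

Earlier exponential and PSPACE lower bounds for policy iteration concern particular switching rules or restricted classes of rules (Fearnley, 2010; Fearnley & Savani, 2015; Disser et al., 2025). In our on-policy setting, the overwriting bound and the hardness hold for every rule. Proofs are in App. A and further related work is in App. B.

### 1.1 Preliminaries

A *task* is a finite-horizon Markov decision process with states $S_i$, actions $X_i$ and rewards $Y_i$, for $i=1,\dots,H$. Its diagram has the arrow $S_i\to X_i$, and arrows from $S_i$ and $X_i$ into $Y_i$ and $S_{i+1}$. The values of $S_i$ form *layer* $i$, and layers are disjoint. Each state has a finite menu of actions. We let an action skip layers or end the episode, by passing through added states that offer no choice and pay nothing. The *width* $W$ is the largest number of states in one layer that offer a choice.

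A policy $\pi$ selects one action at each state, and each task comes with an initial policy. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual values of the total reward. An action at $s$ is *optimal* if it maximizes $Q^*(s,\cdot)$.

Li et al. (2024, Def. 4) call a set of variables *editable* with respect to $X_i$ if an indicator $\tau$ pointing into the set is d-separated from the rewards downstream of $X_i$, given $X_i$ and $S_i$. In our diagram, $S_1$ is editable with respect to every action. No other state or reward variable is, since $\tau\to S_j\to Y_j$ for $j\ge2$ and $\tau\to Y_j$ are open given $X_1,S_1$.

The source tasks that their criterion certifies for all actions are therefore exactly the *start distributions* $\mu$ on layer 1. These tasks all have the same $Q^*$. We allow the designer every such $\mu$, and call $\mu$ *pure* if it is a point mass. A *curriculum* is a finite sequence of start distributions.

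## 2 Challenges of Policy Overwriting

The training procedure of Li et al. (2024, Algo. 2) maximizes exactly in each source task, and they suggest implementing this step by policy gradient. We replace exact maximization with local improvement.

**Definition 1 (Learner).** Fix $\mu$ and $\pi$. A state is *reached* if an episode visits it with positive probability. It is *improvable* if $\max_aQ^\pi(s,a)>V^\pi(s)$. An *update* selects a nonempty set of reached, improvable states and switches each to an action maximizing $Q^\pi(s,\cdot)$. A *stage* applies updates until none is possible.

A *learner* is any rule for choosing updates. It may use randomness, history and full knowledge of the task. The *synchronous learner* switches all reached, improvable states, breaking ties in a fixed order.

A *run* performs one stage for each source task of the curriculum. The curriculum *teaches* a learner if the run always ends with the optimal value in the target task.

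This is policy iteration restricted to visited states, in the spirit of Bertsekas (2021). The derivative of the return with respect to $\pi(a\mid s)$ is $Q^\pi(s,a)$ times the probability of visiting $s$. Stages therefore end at deterministic first-order stationary points. When greedy actions are unique, a sufficiently long projected gradient step is a synchronous update.

**Definition 2 (Overwriting).** An update or a stage *overwrites* if some state plays an optimal action before it and a non-optimal action after it.

**Example 1 (A Necessary Mistake).** Layer 1 contains the target start $s_0$ and a second start $s_1$. Layer 2 contains $v$ and $z$.

| State | Initial action | Other action |
|---|---|---|
| $s_0$ | stop with reward $0$ | go to $z$ |
| $s_1$ | go to $v$ | go to $z$ |
| $v$ | collect $-2$ | collect $2$ |
| $z$ | collect $-1$ | collect $1$ |

The target value is $0$ and its optimum is $1$. State $s_0$ will not move until $z$ is corrected. Before that, $z$ is reached only if $s_1$ abandons its initial action, which is optimal. So every successful run overwrites.

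The synchronous learner does succeed. Trained at $s_1$, it first corrects $v$ and moves $s_1$ to $z$. It then corrects $z$ and moves $s_1$ back. A stage at $s_0$ finishes the job. A learner that corrects $v$ first never overwrites, and never solves the target. ∎

Alignment does place limits on such detours.

**Proposition 1 (Upper Bounds).** *In every run:*

1. *no value $V^\pi(s)$ ever decreases;*
2. *there are fewer than $(W+1)^H$ updates;*
3. *if all values lie in an interval of length $R$ and every switch has advantage at least $\varepsilon$, there are at most $WHR/\varepsilon$ updates.*

### 2.1 An On-Policy Clock

Both lower bounds use a counter that advances only when the current policy visits the right state.

**Calls.** We describe an action by a reward, a *main* distribution over successors, and a set of *called* states. If this set is nonempty, then with probability $\delta$ the action moves to a uniformly chosen called state instead of following its main distribution. *Nominal* values are those computed with $\delta=0$.

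We take $\delta=1/(10BH)$, where the integer $B$ bounds the absolute total reward along any path. An episode takes a call with probability at most $H\delta$, so true and nominal values differ by at most $1/5$. Hence **a nominal gap of at least 1 decides a comparison.** Calls affect which states are reached without affecting such comparisons.

**The clock.** Fix integers $q\ge2$, $m\ge5$ and $d\ge1$, and put $w=mq$ and $N=q^d-1$. The clock has levels $k=d,\dots,0$ in consecutive layers. Level $k$ has $w$ states $c_k[n]$, where $n$ is read modulo $w$.

- For $-w<n\le0$, the state $c_0[n]$ pays $nq^d$ and ends the episode.
- For $k\ge1$ and every integer $n$, the state $c_k[n]$ has an action $a_k(n)$. It pays $(n\bmod q)\,q^{d-k}$, has main successor $c_{k-1}[\lfloor n/q\rfloor]$, and calls $c_{k-1}[\lfloor n/q\rfloor+1]$.

Since $a_k(n)=a_k(n+qw)$, each state above level 0 has $q$ actions.

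**Definition 3 (Regular Policy).** A policy is *regular*, with counters $L_0=0$ and $L_1,\dots,L_d\ge0$, if for every $k\ge1$:

- (R1) $c_k[n]$ plays $a_k(n)$ whenever $L_k-w<n\le L_k$;
- (R2) $\lfloor L_k/q\rfloor\le L_{k-1}\le\lfloor L_k/q\rfloor+1$.

The *stamp* of a state of level $k$ is its index in $(L_k-w,L_k]$. The state is *recent* if its stamp is at least $L_k-w+2q$. The state $c_k[L_k+1]$ is *pending*.

The clock starts from the regular policy with all counters zero. We write $L=L_d$ and call an increment of $L$ a *tick*. By (R2), $L\le N$.

**Lemma 1 (Clock).** *Let the policy be regular.*

1. *A state of level $k$ with stamp $n$ has nominal value $nq^{d-k}$.*
2. *Suppose every reached state of level $d$ is recent or pending. Then any update preserves regularity and increases each counter by at most one. A tick requires the pending state of level $d$ to be reached.*
3. *If $c_d[L]$ and $c_d[L+1]$ are reached and $L<N$, some reached clock state is improvable.*
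4. *If $L=N$, every clock state plays its unique optimal action.*

## 3 Curriculum Design via the Clock

### 3.1 Exponentially Long Curricula

Our first theorem needs only two start states. A source task is then a single number, the probability of starting at the second one.

**Theorem 1 (Necessary Overwriting).** *For all integers $q\ge2$ and $H\ge8$, there is a task of horizon $H$ and width $6q+1$, with two start states $s_0,s_1$ and target start $s_0$, such that:*

1. *A curriculum of at most $q^{H-1}$ stages, alternating between $s_0$ and $s_1$, teaches every learner.*
2. *Every run, of any learner on any curriculum, that attains half the optimal target value has at least $q^{H-2}/6$ overwriting updates.*
3. *If the learner is synchronous, or all source tasks are pure, such a run has at least $q^{H-1}/12$ stages. At least $q^{H-2}/24$ of these stages overwrite.*

In the construction, $s_0$ drives two out of every three ticks and $s_1$ drives the third. If $s_1$ is trained out of turn, it discovers a lucrative exit and never drives the clock again. For the synchronous learner, any stage that mixes the two starts stops the clock permanently within four ticks.

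Proposition 1 shows that these bounds are nearly the worst possible.

**Corollary 1 (Curriculum Length).** *Let $W\ge13$ and $H\ge8$. Consider tasks of horizon $H$ and width at most $W$ that can be taught to the synchronous learner. The worst-case length of a shortest teaching curriculum lies between*
$$\tfrac1{12}\left\lfloor\tfrac{W-1}{6}\right\rfloor^{H-1}\qquad\text{and}\qquad (W+1)^H.$$

The restriction to edits aligned for all actions is essential. The backward curriculum of Li et al. (2024, Algo. 3) edits later states, and so gives up alignment for earlier actions. When such edits are available, ordinary backward induction applies.

**Proposition 2 (Partial Alignment).** *For $j=H,\dots,1$, train in the task that draws $S_j$ uniformly from layer $j$, independently of the past. These $H$ stages teach every learner.*

Thus partially aligned source tasks can give exponentially shorter curricula than fully aligned ones.

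### 3.2 Deciding Whether a Curriculum Exists

Alignment guarantees that training in a source task does not lower the target value. Whether the training can ever raise that value is much harder to decide.

**Theorem 2 (Teachability).** *Given a task with rational parameters, two start states $s_0,s_1$, target start $s_0$ and optimal target value $1$, it is PSPACE-hard to distinguish the following cases:*

- *the two-stage curriculum $(s_1,s_0)$ teaches every learner;*
- *every run of every learner on every curriculum has target value $0$ throughout.*

*Consequently, deciding whether some curriculum teaches the synchronous learner is PSPACE-complete.*

The reduction stores the tape of a computation in states that the current policy mostly does not visit. A controller at $s_1$ reads them by comparing action values and writes them by calling them. The clock makes each correct next instruction slightly better than the current one.

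## 4 Conclusion

For on-policy learners, overwriting can be the only way to learn, even when all source tasks have the same optimal actions as the target. The amount required can be exponential, as can the number of changes of task. No efficient procedure decides whether a successful curriculum exists unless P = PSPACE.

## A Proofs

### A.1 Propositions 1 and 2

*Proof of Proposition 1.* If an update takes $\pi$ to $\pi'$, backward induction over layers gives
$$V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))\ge V^\pi(s).$$
This proves part 1. It also shows that a switch of advantage at least $\varepsilon$ raises the value of its state by at least $\varepsilon$. At most $WH$ states offer a choice, so part 3 follows.

For part 2, let $U_h$ count the updates that switch a state in layer $h$ or later, with $U_{H+1}=0$. After a state in layer $h$ is switched, it becomes improvable again only if that update or a later one changes a deeper layer. It is therefore switched at most $U_{h+1}+1$ times. Hence $U_h+1\le(W+1)(U_{h+1}+1)$. ∎

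*Proof of Proposition 2.* Editing $S_j$ does not change the values in layers $j,\dots,H$. Suppose the layers after $j$ are optimal at the start of the stage. They are not improvable, so they remain optimal. All of layer $j$ is reached, so it is optimal when the stage ends. ∎

### A.2 Lemma 1

Consider a state of level $k\ge1$ with stamp $n$, and put $j=\lfloor n/q\rfloor$. By (R2),
$$L_{k-1}-m-1\;\le\;\lfloor L_k/q\rfloor-m\;\le\; j\;\le\;\lfloor L_k/q\rfloor\;\le\; L_{k-1}.\tag{1}$$
Since $m+1\le q(m-2)=w-2q$, the main successor $c_{k-1}[j]$ has stamp $j$ and is recent.

**Part 1.** The claim holds at level 0. It follows at higher levels by induction, because
$$(n\bmod q)\,q^{d-k}+j\,q^{d-k+1}=n\,q^{d-k}.$$

**Improvable states.** All actions at our state pay the same reward. The stamps of their main successors are the $q$ integers in $(L_{k-1}-w,L_{k-1}]$ congruent to $j$ modulo $m$. Their nominal values therefore differ pairwise by at least 1, and
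$$\text{the state is improvable}\iff j+m\le L_{k-1}.\tag{2}$$
By (1), $j+2m>L_{k-1}$. So when the state is improvable, its greedy action is $a_k(n+w)$. Two cases matter.

- A recent state has $j\ge\lfloor L_k/q\rfloor-m+2\ge L_{k-1}-m+1$. It is not improvable.
- The pending state has $n=L_k+1-w$. It is improvable exactly when
$$\lfloor(L_k+1)/q\rfloor\le L_{k-1}.\tag{3}$$
Switching it yields (R1) with $L_k$ increased by one.

**Part 2.** By (1), the called state $c_{k-1}[j+1]$ is recent unless $j=L_{k-1}$. In that case it is pending, and $L_{k-1}=\lfloor L_k/q\rfloor$. Thus all reached clock states are recent or pending, and only pending ones can switch.

It remains to check (R2) after the update. If $L_k$ increases, (3) preserves the left inequality. If $L_{k-1}$ increases, its pending state was reached, so $L_{k-1}=\lfloor L_k/q\rfloor$ beforehand. This preserves the right inequality. Counters never decrease, so both arguments also cover simultaneous switches.

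**Part 3.** Suppose no reached clock state is improvable, and that $c_k[L_k]$ and $c_k[L_k+1]$ are reached for some $k\ge1$. Then (3) fails. Together with (R2), this gives
$$L_k+1=q(L_{k-1}+1).$$
The action $a_k(L_k)$ then reaches both $c_{k-1}[L_{k-1}]$ and $c_{k-1}[L_{k-1}+1]$. Descending from level $d$ to $L_0=0$ gives $L+1=q^d$.

**Part 4.** If $L=N$, then (R2) forces $L_k=q^k-1$ for every $k$. Every stamp at level $k$ is at least $q^k-w$, so $j+m\ge q^{k-1}>L_{k-1}$. By (2), no clock state is improvable. Backward induction gives optimality, and the nominal gaps give uniqueness. ∎

### A.3 Theorem 1 and Corollary 1

**Construction.** Take the clock with $m=6$ and $d=H-1$. Level 0 offers no choice, so we fold its payments into the expected rewards of level 1. Place $s_0,s_1$ in layer 1 and level $d$ in layer 2.

Add to layer 2 a state $z$ with two actions that end the episode. Its initial action pays $-w$ and the other pays $q^d$. We call $z$ *corrected* once it has switched.

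Define zero-reward actions indexed by $t$ modulo $w$. Both $b(t)$ and the *decoy* $e(t)$ have main successor $c_d[t]$. The action $b(t)$ calls $c_d[t+1]$, while $e(t)$ calls $z$. The menus are:

- at $s_0$: the actions $b(t)$ for $t\equiv0,1\pmod3$;
- at $s_1$: the actions $b(t)$ for $t\equiv2$, the decoys $e(t)$ for $t\equiv1$, and a zero-reward action *quit* leading to $z$.

Initially $s_0$ plays $b(0)$ and $s_1$ plays $b(-1)$. The horizon is $H$ and the width is $6q+1$.

**Invariant.** In every run the clock stays regular. Each start either has quit or plays an action whose index lies in $[L-3,L]$.

Assume this holds. The reached states of level $d$ are then recent or pending, so Lemma 1(2) applies. The pending one is reached exactly when a start in the support of $\mu$ plays $b(L)$.

The nominal value of $b(t)$ or $e(t)$ is the stamp of $c_d[t]$, which lies in $(-w,N]$. A start therefore switches to its available action of largest index at most $L$. There is one exception: once $z$ is corrected, $s_1$ can switch only to *quit*, and then never switches again.

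The tick from $t$ to $t+1$ requires the owner of $b(t)$ to be playing it. Each start owns at least one of any three consecutive actions $b(t)$, and its index never decreases. So a start that has not quit is never more than three ticks behind. This proves the invariant.

**Part 1.** Consider a stage at $s_0$ beginning with $L\equiv0\pmod3$. It cannot advance past $L\equiv2$. If it ends with $L\not\equiv2$, then $s_0$ plays $b(L)$, and Lemma 1(3) gives $L=N$. So the stage makes two ticks unless it reaches $N$ first.

Next consider a stage at $s_1$ beginning with $L\equiv2$, $L<N$ and $z$ uncorrected. State $s_1$ switches directly to $b(L)$ and drives exactly one tick. It never selects a decoy, so $z$ stays uncorrected.

Alternate these stages, beginning and ending at $s_0$, until $L=N$. This takes at most $2N/3+1\le q^d$ stages. At the end the clock is optimal by Lemma 1(4), and $s_0$ is not improvable. The target value is therefore optimal.

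**Part 2.** We always have $V^\pi(s_0)\le L+1/5$, whereas $V^*(s_0)\ge N-6/5$. Since $d\ge7$, attaining half the optimum requires
$$L\ge q^d/3\ge qw.$$

The tick to $n$ replaces $a_d(n-w)$ by $a_d(n)$. By Lemma 1(4), it overwrites whenever $n-w$ is congruent modulo $qw$ to an element of $(N-w,N]$. This holds for $w$ of every $qw$ consecutive ticks. Distinct ticks occur in distinct updates, so the number of overwriting updates is at least
$$w\lfloor L/(qw)\rfloor\;\ge\; L/(2q)\;\ge\; q^{d-1}/6.$$

**Part 3.** A pure stage makes at most two ticks, because neither start owns three consecutive actions $b(t)$.

Now consider a synchronous stage with both starts in its support. Suppose some update ticks to $t\equiv1\pmod3$. At that moment $s_0$ plays $b(t-1)$, so the next update does not tick. Unless $z$ is already corrected, that next update switches $s_1$ to $e(t)$, and the following update corrects $z$. Neither update can switch $s_1$ to $b(t+1)$, since both begin with $L=t$.

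Once $z$ is corrected, $s_1$ can only quit. Hence $b(t+1)$ is never adopted, and $L$ never exceeds $t+1$. The stage thus makes at most two ticks before the tick to $t$ and at most one after it.

In both settings, then, a stage makes at most four ticks. These occur at distinct states, so a stage containing an overwriting tick itself overwrites. Dividing the bounds $q^d/3$ and $q^{d-1}/6$ by four proves part 3. ∎

*Proof of Corollary 1.* The lower bound is Theorem 1 with $q=\lfloor(W-1)/6\rfloor$. For the upper bound, delete the stages that make no update and apply Proposition 1(2). ∎

**Remark.** Li et al. compare whole decision rules, whereas Definition 2 compares single states. The construction also applies to whole rules. Take $H$ odd and pure source tasks. Then $N\equiv0$ or $2\pmod3$, so every attained value $L\equiv N\pmod{qw}$ is held at the end of a stage. At that point the entire decision rule for $X_2$ is optimal, apart from the state $z$, which the target cannot reach. The next tick destroys this rule.

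### A.4 Theorem 2

**The problem to be simulated.** The input consists of a finite alphabet $\Gamma$ with $|\Gamma|\ge2$, a symbol $\top\in\Gamma$, a table $F:\Gamma^3\to\Gamma$, and a word $\alpha_{-\ell-1},\dots,\alpha_{-1}$ with $\ell\ge3$. Define
$$\alpha_t=F(\alpha_{t-\ell-1},\alpha_{t-\ell},\alpha_{t-\ell+1})\qquad(t\ge0).$$
Deciding whether $\alpha_t=\top$ for some $t\ge0$ is PSPACE-hard. Indeed, write the successive configurations of a space-bounded Turing machine as rows of length $\ell$, each ending in a separator. Each symbol is determined by the three above it, and $\top$ marks acceptance.

Any $\ell+1$ consecutive symbols determine the rest. So if $\top$ occurs, it first occurs at some $t<|\Gamma|^{\ell+1}$. Fix the symbols $\alpha_u$ for $u<-\ell-1$ arbitrarily.

**Construction.** Put
$$J=|\Gamma|+1,\qquad K=4J,\qquad M=2\ell+4.$$
Take the clock with $q=2$, $m=KM$, and the least $d$ such that $2^d>K|\Gamma|^{\ell+1}$. Thus $w=2KM$. Place level $d$ in layer 3.

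The states $s_0$ and $z$ are as in Example 1. Layer 2 also contains *flags* $f(t,\gamma)$, for $t$ modulo $M$ and $\gamma\in\Gamma$. The flag $f(t,\gamma)$ has a zero-reward action leading to $c_d[n]$ for each $n\equiv K(t-1)$ or $Kt\pmod{KM}$. The *stamp* of a flag is the stamp of its current successor, and equals its nominal value.

The actions at $s_1$ are *instructions*. An instruction has a time $n$ modulo $w$ and at most $J$ *tests* $(f,\theta)$, each consisting of a flag and an expected stamp. Its main distribution gives probability $1/(2J)$ to each tested flag and the remainder to $c_d[n]$. Its reward is $\sum(n-\theta)/(2J)$, summed over its tests. Representing $n$ in $(L-w,L]$, its nominal value is
$$n+\frac1{2J}\sum_{(f,\theta)}\bigl(\operatorname{stamp}(f)-\theta\bigr).\tag{4}$$

There are three kinds of instruction.

- **Write**, at $n=Kt$, with any label $(\beta_{-1},\beta_0,\beta_1)\in\Gamma^3$. For $i=-1,0,1$, it tests $f(t-\ell+i,\beta_i)$ against $K(t-\ell+i)$. It calls $f(t,F(\beta_{-1},\beta_0,\beta_1))$, all flags $f(t+1,\cdot)$, and $c_d[n+1]$.
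- **Check**, at $n=Kt+1$, with any label $\gamma\in\Gamma$. It tests $f(t,\gamma)$ and all flags $f(t+1,\cdot)$ against $Kt$. It calls $z$ if $\gamma=\top$, and calls $c_d[n+1]$ otherwise.
- **Wait**, at every other $n$. It has no tests and calls $c_d[n+1]$.

These definitions are invariant under shifting $n$ by $w$. The task has polynomial size, including the binary encodings of its rewards and of $\delta$.

Call a write *correct* if $\beta_i=\alpha_{t-\ell+i}$ for each $i$, and a check *correct* if $\gamma=\alpha_t$. Every wait is correct.

**Invariant.** At each point of any run, there is an $n\ge0$ such that the following hold with $t=\lfloor n/K\rfloor$.

- (I1) The clock is regular, $L\in\{n,n+1\}$, and $s_1$ plays the correct instruction for $n$.
- (I2) For $t+2-M\le u\le t+1$, the flag $f(u,\gamma)$ has stamp $Ku$ if $u\le t$ and $\gamma=\alpha_u$. Otherwise it has stamp $K(u-1)$.

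We allow one exception to (I2). When $n=Kt$, a flag called by the current write may still have the stamp that (I2) prescribed for $t-1$. We call such a flag *outstanding*.

Choose the initial policy to satisfy the invariant with $n=0$ and no outstanding flag. We check that updates preserve it.

*The clock.* All flag stamps lie in $[K(t-M),Kt]$, and $L\le K(t+1)$. Since $K(M+1)\le w-4$, every flag points to a recent state. The pending state of level $d$ can be reached only through the current instruction's call, and only when $L=n$. By Lemma 1(2), the clock stays regular and $L$ stays at most $n+1$. A tick leaves all flag stamps unchanged.

*The flags.* A flag's greedy action has the largest available stamp, which is at most $L$. The flags tested by the current instruction already have this stamp. For a write, their next available stamp is at least $K(t+\ell+2)>L$. For a check, it is at least $K(t+1)>L$. The only other reached flags are those called by a write. Their greedy stamp is $Kt$, as (I2) requires.

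*The controller.* By (4), the current instruction has nominal value $n$. Consider any instruction, with time $n'\in(L-w,L]$, and put $\Lambda=K(\ell+1)$. Each of its expected stamps is at least $n'-\Lambda$, while every flag stamp is at most $n$. If $n'\le n-\Lambda-2$, then (4) is at most
$$n'+\tfrac12(n-n'+\Lambda)\le n-1.$$

Suppose instead that $n'>n-\Lambda-2$. A test that falls short by at least $K$ costs at least $K/(2J)=2$ in (4). There are four cases.

- A wait has nominal value $n'$.
- A write at $n'=Kt'$ has $t-\ell-1\le t'\le t+1$. It tests flags $f(u,\cdot)$ with $t+2-M\le u\le t-1$. By (I2), its value is $n'$ if it is correct, and at most $n'-2$ otherwise.
- A check at $n'=Kt'+1$ with $t'<t$ has $t'\ge t-\ell-1$. By (I2), only $f(t'+1,\alpha_{t'+1})$ can exceed its expected stamp, and by at most $K$. The value is at most $Kt'+3\le n-1$.
- A check at $n'=Kt+1$ has value $n'$ if it is correct and no flag is outstanding. Otherwise its value is at most $n'-2$.

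Hence every instruction other than the current one has nominal value at most $n-1$, with one possible exception. The correct instruction for $n+1$ has value $n+1$ exactly when $L=n+1$ and no flag is outstanding.

So $s_1$ can switch only to that instruction. When it does, no tick or flag switch is possible in the same update. The invariant then holds for $n+1$. If $n+1=K(t+1)$, the flags called by the new write become outstanding.

**If $\top$ never occurs.** By (I1), no instruction played calls $z$. State $s_0$ does not switch while $z$ pays $-1$. Thus $z$ is never reached, and the target value remains $0$.

**If $\top$ occurs.** Train at $s_1$, and suppose the current instruction is not a check labelled $\top$. If $L=n<N$, Lemma 1(3) supplies an update. If $L=n+1$, either an outstanding flag or $s_1$ is improvable. The stage therefore continues through consecutive values of $n$.

By the choice of $d$, the first correct check labelled $\top$ has time at most $N$, so the stage reaches it. That check does not call the pending state, so the clock stops and $s_1$ keeps this instruction. It calls $z$, and the stage cannot end until $z$ is corrected. A subsequent stage at $s_0$ attains value $1$.

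**Membership.** For the synchronous learner, only the support of a start distribution matters. A nondeterministic algorithm guesses the supports one at a time and simulates each stage, storing only the current policy and support. All values have polynomially many bits, and Proposition 1 bounds the number of updates. The problem is thus in NPSPACE, which equals PSPACE (Savitch, 1970). ∎

## B Detailed Related Work

**Curricula and start distributions.** Our notions of editability and overwriting come from Li et al. (2024). Their Theorem 3 concerns exact optimizers, so our results do not contradict it. Changing the start distribution to help policy improvement goes back at least to Kakade & Langford (2002), and underlies reverse curricula (Florensa et al., 2017). Proposition 2 is the familiar argument behind policy search by dynamic programming (Bagnell et al., 2003). Aphale & Singh (2026) give a two-context example in which synchronized pacing fails and separate pacing succeeds. We know of no earlier lower bound on the overwriting required by every curriculum.

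**Policy iteration.** Bertsekas (2021) studies improvement at visited states and shows that it can stop at a local optimum. Exponential lower bounds for unrestricted policy iteration are known for particular rules (Melekopoglou & Condon, 1994; Fearnley, 2010; Zhong & Ye, 2026). Disser et al. (2025) prove lower bounds for classes of ranking-based rules. In an unrestricted layered task, no exponential bound can cover all rules, because backward induction switches each state at most once. Our restriction to reached states removes that shortcut. We claim no new bound for the unrestricted model.

Fearnley & Savani (2015) prove PSPACE-completeness for Dantzig's rule by using an exponential clock to drive a simulated computation. We borrow that architecture. Their construction controls the order of switches through the sizes of advantages. Ours controls it through reachability, which is why it applies to every learner. Bounds that cover all improving paths have precedents in combinatorial local search (Schäffer & Yannakakis, 1991).

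## C Limitations

Our learners use exact action values, make greedy switches, and treat any positive visiting probability as sufficient. We do not prove corresponding results for small gradient steps, persistent exploration or function approximation.

The constructions use exponentially small call probabilities, and advantages that are exponentially small relative to the range of values. Proposition 1(3) shows that the latter is unavoidable for an exponential bound. For $q=2$, Theorem 1 matches that proposition up to a factor $O(H)$.

Finally, the bound on the number of stages needs some restriction on the learner or on the source tasks. In the task of Theorem 1, a learner that updates $s_1$ only when nothing else is improvable is taught by a single mixed source task. That learner still incurs all the overwriting in part 2 of the theorem.
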